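# Exact Limits of Group Sampling in Group-based Hierarchical Federated Learning under Label Skew

Claude

*Autonomous unpublished manuscript*

**Abstract**—Group-based hierarchical federated learning ranks client groups by the coefficient of variation (CoV) of their labels and trains mostly on the best ones. We determine how much the other groups can contribute. Our model is noiseless label skew, in which every group loss is a known mixture of the same $m$ label losses. A round consists of one global gradient exchange followed by unlimited training of the sampled groups on their own losses, and iterates obey a span condition. For least-squares losses of unrestricted dimension and conditioning, the minimax relative error after $T$ rounds with a set $\mathcal S$ of groups is exactly $1/\cosh^2(T\tau(\mathcal S))$. A semidefinite program computes $\tau(\mathcal S)$ from the label distributions, and fixed aggregation weights, possibly negative, attain the bound with momentum. The hard instance is a chain of Wheatstone bridges that the sampled groups cannot cross on their own. With two labels, the contraction factor $e^{-\tau}$ is a product of one explicit function of the CoV for each distinct group. For fixed $m$ and $S$ Dirichlet groups, $\tau=\Theta(S^{1/(m-1)})$ with probability arbitrarily close to one, whereas fixed nonnegative weights give only $O(\log S)$. In contrast, for general losses with Hessians between $I/2$ and $3I/2$, the worst-case contraction factor is proportional to the smallest CoV, up to factors depending on $m$, however many groups participate.

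**Index Terms**—Hierarchical federated learning, label skew, group sampling, group formation, lower bounds

## 1 Introduction

In group-based federated edge learning (Group-FEL), introduced by Liu *et al.* [1], edge servers organize clients into groups, and the cloud samples some of these groups in each global round. Both steps are guided by the CoV of a group's label counts. In the experiments of [1], the best sampling rule places almost all of its probability on a few groups with the smallest CoV. The authors conjecture that the frequently sampled groups determine the behavior of the system, and they leave this without proof.

This raises a question that an analysis of one algorithm cannot answer. Given the label distributions of the groups, what is the best convergence that *any* training and aggregation rule can obtain from them? In particular, is anything lost by discarding groups with a large CoV?

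Existing lower bounds do not settle this. They summarize heterogeneity by a similarity parameter and take the worst system with that parameter [6]. Such bounds are known to be tight in order [8], but they do not distinguish two sets of groups that are equally far from the global distribution. We will see that two such sets can need very different numbers of rounds.

In this paper, we keep the whole label matrix. We assume pure label skew, exact gradients, one global gradient exchange per round, and a span condition on the iterates. Groups train on their losses as given, without reweighting labels. Under these assumptions, our contributions are as follows:

- For least-squares losses of unrestricted dimension and conditioning, we find the exact minimax error for every set of groups and every number of rounds (Theorem 2). It is governed by one exponent $\tau(\mathcal S)$, given by a semidefinite program. No sampling or regrouping schedule fixed in advance beats repeating the best set that it uses.
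- We show that the exponent is subadditive, and exactly additive when the groups have distinct, parallel imbalances (Corollary 5 and Theorem 6). With two labels, this makes the lowest-CoV groups the optimal choice. With more labels, choosing by CoV can lose a factor equal to the number of sampled groups (Example 8).
- For fixed $m$ and $S$ Dirichlet groups, we prove that $\tau=\Theta(S^{1/(m-1)})$ with probability arbitrarily close to one. Using only the best group, or averaging local solutions with fixed nonnegative weights, gives $O(\log S)$ (Theorem 10).
- For a class of well-conditioned smooth losses, we prove that the group with the smallest CoV is by itself optimal, up to a factor depending on $m$ in the contraction per round (Theorem 11). This is a rigorous counterpart of the observation in [1].

Section 2 describes the model, and Section 3 proves the exact bound. Sections 4 and 5 apply it to group formation and group sampling. Section 6 discusses related works, and Section 7 concludes.

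## 2 Group-based Learning Model

We first specify the losses, the admissible methods, and the algorithm that will attain our bound.

### 2.1 Groups and Label Losses

There are $m\ge2$ labels. Group $g$ has a known label distribution $\pi_g$. As in [1], the global distribution is the uniform vector $u=\mathbf 1/m$, and the CoV of the group, defined by Eq. (31) of [1], is
$$c_g=\|\pi_g-u\|_2 .$$
A group is *complete* if all entries of $\pi_g$ are positive.

**Assumption 1. Label skew:** there are differentiable convex label losses $\ell_1,\dots,\ell_m$ such that
$$f_g=\sum_j\pi_{gj}\ell_j,\qquad f=\sum_j u_j\ell_j ,$$
and $f$ is strongly convex, with minimizer $x^*\ne0$.

A *least-squares instance* is one in which each $\ell_j$ is a convex quadratic that is bounded below. Its dimension and condition number are arbitrary.

### 2.2 Admissible Methods

Let $\mathcal S_t\neq\emptyset$ be the set of groups sampled in round $t$. For a subspace $V$, let $\mathrm{cl}_g(V)$ be the smallest subspace that contains $V$ and is mapped into itself by $\nabla f_g$.

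**Assumption 2. Span condition:** the output $x_T$ lies in $W_T$, where $W_0=\{0\}$ and
$$V_t=W_{t-1}+\mathrm{span}\{\nabla\ell_j(x):x\in W_{t-1},\ j\le m\},\qquad W_t=\sum_{g\in\mathcal S_t}\mathrm{cl}_g(V_t).\tag{1}$$

The first step in (1) is the gradient exchange. It is generous, since our algorithm needs only one value of $\nabla f$. The second step allows unlimited group training. It includes the exact minimization of a strongly convex function $f_g(x)-\langle v,x\rangle$ with $v\in V_t$. Indeed, at the minimizer over $\mathrm{cl}_g(V_t)$, the gradient both lies in this subspace and is orthogonal to it.

This is a variant of the model of Arjevani and Shamir [6], without their diagonal preconditioners. It contains FedAvg [2], FedProx [3], SCAFFOLD [4] and DANE [5], run on the group losses with exact gradients. It contains noiseless Group-FEL with any number of group rounds, provided that clients take one local step per group round or share their group's label distribution.

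The model excludes sending matrices and reweighting labels inside a group. The latter exclusion is necessary, because under Assumption 1 a complete group could otherwise reproduce $f$.

### 2.3 Learning Algorithm

Algorithm 1 combines the local problem of DANE [5] with Chebyshev acceleration [10]. Its weights may be negative.

**Algorithm 1** Signed Group Aggregation

**Input:** complete groups $1,\dots,S$, weights $w\in\mathbb R^S$, parameter $\tau>0$.

1. Set $x_{-1}=x_0=0$, and repeat Steps 2–4 for $t=1,\dots,T$.
2. The cloud obtains and broadcasts $\nabla f(x_{t-1})$.
3. Each group finds $x^g$ with $\nabla f_g(x^g)=\nabla f_g(x_{t-1})-\nabla f(x_{t-1})$.
4. The cloud sets
$$x_t=\omega_t\Big(x_{t-1}+\sum_g w_g(x^g-x_{t-1})\Big)+(1-\omega_t)x_{t-2},$$
where $\omega_1=1$ and $\omega_t=2\cosh\tau\,\cosh((t-1)\tau)/\cosh(t\tau)$ for $t\ge2$.

## 3 Convergence Analysis

This section treats least-squares instances. The *relative error* of an output $x$ is $(f(x)-f(x^*))/(f(0)-f(x^*))$.

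### 3.1 Definitions and Lemmas

Let $A_1,\dots,A_m\succeq0$, write $A(p)=\sum_jp_jA_j$, and suppose that $A(u)\succ0$. For $b\ne0$, we call
$$R(p)=b^\top A(p)^{-1}b$$
a *response*. It is defined and positive at every positive vector $p$.

Given a finite set $\mathcal S$ of groups, let $\pi_1,\dots,\pi_S$ be the distinct label distributions of its complete groups. Define
$$\theta(\mathcal S)=\min_{w\in\mathbb R^S}\ \sup_{R:\,R(u)=1}\Big|1-\sum_{g=1}^Sw_gR(\pi_g)\Big|,\qquad \cosh\tau(\mathcal S)=\frac1{\theta(\mathcal S)} .\tag{2}$$
We call $\tau(\mathcal S)\in[0,\infty]$ the *exponent* of $\mathcal S$. It is zero if $\mathcal S$ has no complete group.

The next lemma makes (2) computable. It combines the kernel decomposition of Bessmertnyĭ functions [11] with the usual duality of optimal recovery [12].

**Lemma 1.** Let $S\ge1$ and $\pi_0=u$.

(i) A vector $\rho=(\rho_0,\dots,\rho_S)$ with $\rho_0>0$ equals $(R(\pi_g))_{g=0}^S$ for some response $R$ if and only if there are matrices $G^1,\dots,G^m\succeq0$ of order $S+1$ with
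$$\sum_j\pi_{gj}G^j_{gh}=\rho_h\qquad(0\le g,h\le S).\tag{3}$$

(ii) We have $\theta<1$, and
$$\theta=\max\Big\{\frac{R(u)-R'(u)}{R(u)+R'(u)}:\ R,R'\text{ responses},\ R(\pi_g)=R'(\pi_g)\text{ for }1\le g\le S\Big\}.\tag{4}$$

Normalizing $R(u)+R'(u)=1$ turns (4) into a semidefinite program with $2m$ matrices of order $S+1$.

*Proof:* (i) Given $R$, put $x_g=A(\pi_g)^{-1}b$ and $G^j_{gh}=x_g^\top A_jx_h$. Then (3) holds. Conversely, take $A_j=G^j$ and $b=\rho$, so that (3) reads $A(\pi_g)e_g=b$. All matrices $A(p)$ with $p>0$ have the same range. Restricting to that range gives a response with $R(\pi_g)=e_g^\top A(\pi_g)e_g=\rho_g$.

(ii) Let $K$ be the set of these vectors $\rho$ with $\rho_0=1$. It is convex by (i). It is bounded because $A(\pi_g)\succeq m(\min_j\pi_{gj})A(u)$. Since $\pi_{gj}G^j_{gg}\le\rho_g$, the matrices $G^j$ are bounded too, so $K$ is compact. The minimum in (2) is attained, being the distance to a finite-dimensional subspace of $C(K)$.

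Let $Z=\mathrm{conv}(K\cup-K)$. The minimax theorem gives
$$\theta=\min_w\max_{(s,z)\in Z}(s-\langle w,z\rangle)=\max\{s:(s,0)\in Z\}.$$
Hence $(\theta,0)=\frac{1+\theta}2\rho-\frac{1-\theta}2\rho'$ for some $\rho,\rho'\in K$. Responses are positive, so $\theta<1$. The rescaled responses $(1+\theta)\rho$ and $(1-\theta)\rho'$ are feasible in (4) and have value $\theta$. Conversely, applying the optimal weights to any feasible pair gives $|R(u)-R'(u)|\le\theta(R(u)+R'(u))$. □

Our hard instance is built from the following objects. A *cell* is a family $E=(E_j)_{j\le m}$ of positive semidefinite quadratic forms in a scalar *port* $\xi$ and an internal vector $y$. We write
$$E_p(\xi,y)=\sum_jp_jE_j(\xi,y)=a(p)\xi^2-2\xi\,h(p)^\top y+y^\top C(p)y,$$
and require $C(p)\succ0$ for $p>0$. With $v(p)=C(p)^{-1}h(p)$,
$$E_p(\xi,y)=\phi(p)\xi^2+(y-\xi v(p))^\top C(p)(y-\xi v(p)).\tag{5}$$
We call $\phi$ the *conductance*. The *spectral measure* $\nu_p$ is the finitely supported measure on $(0,\infty)$ for which
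$$\int\psi\,d\nu_p=v(p)^\top\psi(C(p))\,v(p)\quad\text{for all polynomials }\psi.$$

To *attach* one cell to another, we add their forms, with a common port and separate internal vectors. This adds their conductances and their spectral measures. Two cells are *twins at $p$* if they have the same conductance and the same spectral measure at $p$.

### 3.2 Main Theorem on Convergence

**Theorem 2.** Consider least-squares instances under Assumptions 1 and 2.

(i) For every schedule $\mathcal S_1,\dots,\mathcal S_T$ and every $\varepsilon>0$, there is an instance on which every admissible output has relative error at least
$$\frac1{\cosh^2\big(\sum_{t=1}^T\tau(\mathcal S_t)\big)}-\varepsilon .$$

(ii) If $\mathcal S$ contains a complete group, Algorithm 1 with the weights and exponent from (2) has relative error at most $1/\cosh^2(T\tau(\mathcal S))$ on every instance.

Consequently, the minimax relative error of $T$ rounds with any set $\mathcal S$ is exactly $1/\cosh^2(T\tau(\mathcal S))$.

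*Proof:* We begin with (ii). Let $A_j=\nabla^2\ell_j$, $A=A(u)$ and $H=\sum_gw_gA(\pi_g)^{-1}$. By (2),
$$|b^\top(A^{-1}-H)b|\le\theta\,b^\top A^{-1}b\quad\text{for all }b.$$
Thus $M=I-HA$ is self-adjoint for the inner product defined by $A$, with norm at most $\theta$. The errors $\Delta_t=x_t-x^*$ satisfy
$$\Delta_t=\omega_tM\Delta_{t-1}+(1-\omega_t)\Delta_{t-2}.$$
If $\theta=0$, then $\Delta_1=0$ and we stop. Otherwise, the recurrence of the Chebyshev polynomials $\mathsf T_t$ gives $\Delta_T=\mathsf T_T(M/\theta)\Delta_0/\cosh(T\tau)$. Since $|\mathsf T_T|\le1$ on $[-1,1]$, (ii) follows.

For (i), we may assume that all exponents are finite. We use Lemmas 3 and 4, which are proved in the next subsection.

*Step 1: one pair of cells for each round.* Every response yields a cell with $\phi=1/R$. To see this, take $E_j=x^\top A_jx$ in linear coordinates $(\xi,y)$ with $\xi=b^\top x$, and use
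$$\min\{x^\top A(p)x:b^\top x=1\}=1/R(p).$$
An optimal pair in (4) therefore gives two cells whose conductances agree at all complete groups of $\mathcal S_t$. At $u$, their ratio is $(1+\theta)/(1-\theta)=\coth^2(\tau(\mathcal S_t)/2)$.

Lemma 3 turns these cells into twins at all complete groups of $\mathcal S_t$, with an arbitrarily small change of the conductances at $u$. After multiplying both by a common constant, we obtain twins $E^t,E'^t$ whose conductances at $u$ are
$$\tfrac12\tanh(\tau_t/2)\quad\text{and}\quad\tfrac12\coth(\tau_t/2),\tag{6}$$
where $\tau_t>0$ is as close to $\tau(\mathcal S_t)$ as we wish. If $\mathcal S_t$ has no complete group, we use any cells satisfying (6) with a small $\tau_t$.

*Step 2: the chain.* Order the coordinates as
$$\xi_1,\ (\eta_{1,1},\dots,\eta_{1,m},y_1,y_1'),\ \xi_2,\ \dots,\ \xi_T,\ (\eta_{T,1},\dots,\eta_{T,m},y_T,y_T'),\ \xi_{T+1}.$$
Put $\eta_{t,0}=\xi_t$. For a large constant $\Lambda$, define
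$$\ell_j=\frac{\xi_1^2}{2\Lambda}-\xi_1+\frac12\sum_{t=1}^T\Big[\Lambda(\eta_{t,j}-\eta_{t,j-1})^2+E_j^t(\eta_{t,m}+\xi_{t+1},y_t)+E_j'^t(\eta_{t,m}-\xi_{t+1},y_t')\Big].$$
Each $\ell_j$ is convex and bounded below. By (5) and (6), the Hessian of $f$ is positive definite, even without the term $\xi_1^2/(2\Lambda)$. The last two terms in the bracket form a Wheatstone bridge between $\eta_{t,m}$ and $\xi_{t+1}$.

*Step 3: a round crosses at most one bridge.* Let $X_t$ be the span of the coordinates up to and including $\xi_t$. Let $Y_t$ be the span of those strictly before $\xi_{t+1}$, with $Y_0=\{0\}$. Every $\nabla\ell_j$ maps $Y_{t-1}$ into $X_t$. We claim that $\mathrm{cl}_g(X_t)\subseteq Y_t$ for every $g\in\mathcal S_t$.

- If $g$ misses label $j$, the link between $\eta_{t,j-1}$ and $\eta_{t,j}$ is absent from $f_g$. The coordinates up to $\eta_{t,j-1}$ therefore span a subspace preserved by $\nabla f_g$.
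- If $g$ is complete, take the span of the coordinates up to $\eta_{t,m}$, and add the subspace of pairs $(y_t,y_t')$ given by Lemma 4. By that lemma, the result is preserved by $\nabla f_g$.

Induction in (1) now gives $V_t\subseteq X_t$ and $W_t\subseteq Y_t$. In particular, every admissible output has $\xi_{T+1}=0$.

*Step 4: the error.* We compare the minimum of $f$ with its minimum subject to $\xi_{T+1}=0$. As $\Lambda\to\infty$, both converge to the corresponding minima in which $\xi_1^2/(2\Lambda)$ is dropped and $\eta_{t,j}=\xi_t$ for all $t,j$.

Minimizing over $y_t,y_t'$ and using (6), the $t$-th bridge becomes $B_{\tau_t}(\xi_t,\xi_{t+1})$, where
$$B_\tau(\xi,\xi')=\coth\tau\,(\xi^2+\xi'^2)-\frac{2\xi\xi'}{\sinh\tau}
=\min_{\substack{z(0)=\xi\\ z(\tau)=\xi'}}\int_0^\tau(z^2+\dot z^2).$$
The integral form shows that eliminating the intermediate ports adds the parameters. With $\Theta=\sum_t\tau_t$, it remains to minimize
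$$\tfrac12B_\Theta(\xi_1,\xi_{T+1})-\xi_1.$$
The free minimum is $-\frac12\coth\Theta$, and the minimum with $\xi_{T+1}=0$ is $-\frac12\tanh\Theta$. Since $f(0)=0$, the resulting lower bound on the relative error tends to $1-\tanh^2\Theta=1/\cosh^2\Theta$. This proves (i). □

### 3.3 Proofs of Lemmas 3 and 4

Equal conductances alone do not stop a group that trains without limit, because it can probe the interior of a bridge. Lemma 3 makes the two sides indistinguishable to every sampled complete group, at negligible cost for the global loss.

**Lemma 3.** Let $\pi_1,\dots,\pi_S$ be distinct positive probability vectors, and let $E,E'$ be cells whose conductances agree at each $\pi_g$. For every $\varepsilon>0$, one can attach cells to $E$ and $E'$ so that they become twins at every $\pi_g$, while both conductances at $u$ increase by the same amount, which is at most $\varepsilon$.

*Proof:* Write $\nu_g,\nu_g'$ for the current spectral measures at $\pi_g$. We equalize them in three steps.

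*Step 1: masses.* For $q\in(0,\infty)^m$ and $s,\delta>0$, consider the cell with scalar $y$ given by
$$E_j=\frac{\delta}{q_j}\Big(\xi-\frac{q_jy}{\sqrt s}\Big)^2 .$$
At a probability vector $p$, its spectral measure has mass $s/\langle q,p\rangle^2$. Its conductance is proportional to $\delta$ and independent of $s$.

The vectors $(\langle q,\pi_g\rangle^{-2})_{g\le S}$ span $\mathbb R^S$. Indeed, take $q=\lambda\mathbf 1+q^0$ with the numbers $\langle q^0,\pi_g\rangle$ distinct. The $S$ resulting functions of $\lambda$ have distinct poles, so they are linearly independent. Hence there are finitely many $q^l$ and $s_l,s_l'>0$ such that
$$\sum_l(s_l'-s_l)\langle q^l,\pi_g\rangle^{-2}=\int d\nu_g-\int d\nu_g'\quad\text{for all }g.$$
Attach the cells $(q^l,s_l,\delta)$ to $E$ and the cells $(q^l,s_l',\delta)$ to $E'$. The masses now agree. Both conductances increase by the same function, whose value at $u$ is at most $\varepsilon$ for small $\delta$. All cells attached from now on have zero conductance.

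*Step 2: moments up to order $2S$.* For any cell,
$$\int\lambda\,d\nu_p=a(p)-\phi(p),\qquad \int\lambda^k\,d\nu_p=h(p)^\top C(p)^{k-2}h(p)\quad(k\ge2).$$
The masses and conductances agree at each $\pi_g$. Therefore, for $0\le k\le2S$, there is a homogeneous polynomial $P_k$ of degree $k$, with $P_0=0$, such that
$$\int\lambda^k\,d(\nu_g-\nu_g')=P_k(\pi_g)\quad\text{for all }g.$$

Monomials are linearly independent on $(0,\infty)^m$. So a finite signed measure $\sum_l\sigma_l\delta_{q^l}$ on this orthant can be given any prescribed moments up to order $2S$. Choose it so that
$$\sum_l\sigma_l\langle q^l,p\rangle^k=P_k(p)\qquad(0\le k\le2S).$$
The cell with forms $q^l_j(y-\sqrt{|\sigma_l|}\,\xi)^2$ has zero conductance. Its spectral measure is an atom of mass $|\sigma_l|$ at $\langle q^l,p\rangle$. Attach it to $E'$ if $\sigma_l>0$ and to $E$ if $\sigma_l<0$. Now $\nu_g$ and $\nu_g'$ have equal moments up to order $2S$, for every $g$.

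*Step 3: one group at a time.* We use two standard facts [13]. First, a positive measure with $n$ atoms and mass $M_0$ is the spectral measure, at the vector $\sqrt{M_0}e_1$, of an $n\times n$ symmetric tridiagonal matrix whose eigenvalues are the atoms. This is its Jacobi matrix. Second, when $n\ge S$, the leading $S\times S$ block of this matrix is a continuous function of the normalized moments up to order $2S-1$.

Fix $g$, and list the other distributions as $p^1,\dots,p^{S-1}$. Choose linear forms $L_i$ with $L_i(\pi_g)=0$ and $L_i(p^i)=1$. Let $\lambda_0\in(0,1]$ be a lower bound for the supports of $\nu_g$ and $\nu_g'$. Choose $\delta>0$ with $4\delta|L_i(e_j)|<\lambda_0$ for all $i,j$. Let $\sigma$ consist of $S$ distinct unit atoms in $[1,1+\delta]$.

Let $J,J'$ be the Jacobi matrices of $\nu_g+N\sigma$ and $\nu_g'+N\sigma$, and let $M_0$ be the common mass of these measures. Then $J,J'\succeq\lambda_0I$, and their leading $S\times S$ blocks coincide. As $N\to\infty$, this block converges to the Jacobi matrix of $\sigma$, whose off-diagonal entries are at most $\delta$. Fix $N$ so that $|J_{i,i+1}|\le2\delta$ for $i<S$, and put
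$$D(p)=\langle\mathbf 1,p\rangle J-\sum_{i=1}^{S-1}L_i(p)J_{i,i+1}\,(e_ie_{i+1}^\top+e_{i+1}e_i^\top).$$
Define $D'$ from $J'$ in the same way. At $p=e_j$, the subtracted matrix has norm less than $\lambda_0$. Hence $D(e_j)\succ0$ and $D'(e_j)\succ0$.

Let $F$ be the cell
$$F_j=(y-\xi\sqrt{M_0}e_1)^\top D(e_j)(y-\xi\sqrt{M_0}e_1),$$
and define $F'$ from $D'$ in the same way. Both have zero conductance. At $\pi_g$, their spectral measures are $\nu_g+N\sigma$ and $\nu_g'+N\sigma$. At $p^i$, both tridiagonal matrices have a zero in position $(i,i+1)$, and their leading $i\times i$ blocks coincide. Their spectral measures at $p^i$ are therefore equal.

Attach $F'$ to $E$ and $F$ to $E'$. Both measures at $\pi_g$ become $\nu_g+\nu_g'+N\sigma$, and the difference of the measures at every other group is unchanged. Repeating this for each $g$ completes the proof. □

**Lemma 4.** Let $E,E'$ be twins at $p>0$, with data $(C,v)$ and $(C',v')$ at $p$. Let
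$$U=\{(\psi(C)v,\ \psi(C')v'):\psi\text{ a polynomial}\},\qquad \Phi=E_p(\xi+\xi',y)+E_p'(\xi-\xi',y').$$
If $\xi'=0$ and $(y,y')\in U$, then $\partial_{\xi'}\Phi=0$ and $\nabla_{(y,y')}\Phi\in U$.

*Proof:* Let $y=\psi(C)v$ and $y'=\psi(C')v'$. By (5), $\nabla_yE_p=2C(\psi(C)-\xi I)v$. The same polynomial in $C'$, applied to $v'$, gives $\nabla_{y'}E'_p$. So the pair lies in $U$. The derivative of $E_p$ in its port is
$$2\phi(p)\xi-2\int\lambda(\psi(\lambda)-\xi)\,d\nu_p(\lambda).$$
This is the same for both twins, and $\partial_{\xi'}\Phi$ is the difference of the two. □

### 3.4 Key Observations

**Corollary 5.** For least-squares instances and a finite pool of groups, the following hold.

(a) For every nonempty set $\mathcal S$, $\ \max_{g\in\mathcal S}\tau(\{g\})\le\tau(\mathcal S)\le\sum_{g\in\mathcal S}\tau(\{g\})$.

(b) Among schedules fixed in advance that use at most $S$ groups per round, repeating a set with the largest exponent is minimax optimal.

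(c) Suppose that each participation of $g$ costs $k_g>0$ and gradient exchanges are free. Among schedules fixed in advance, repeating one group that maximizes $\tau(\{g\})/k_g$ is minimax optimal whenever the budget is a multiple of its cost.

*Proof:* The first inequality in (a) follows from (2). For the second, let the groups of $\mathcal S$ take one round each, with every complete group solving its local problem at $x_0$. This reproduces the first iterate of Algorithm 1. Comparing the two parts of Theorem 2 gives the inequality. Part (b) is immediate from Theorem 2. For (c), part (a) bounds $\sum_t\tau(\mathcal S_t)$ by the budget times $\max_g\tau(\{g\})/k_g$, and the stated schedule attains this bound. □

Three points follow. First, additional groups can save rounds, but they cannot save an additive training cost such as that of [1]. Second, a group that misses even one label contributes nothing to the worst-case exponent. Third, the pool may contain the groups produced by many regroupings, so (b) also limits the benefit of regrouping.

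## 4 Group Formation

We now evaluate the exponent, and ask whether a small CoV is the right goal when forming groups.

### 4.1 Groups with Parallel Imbalances

For a complete group, let $\kappa_g=\max_j\pi_{gj}/\min_j\pi_{gj}$. The next theorem shows that the upper bound in Corollary 5(a) is attained.

**Theorem 6.** If the distinct complete distributions $\pi_1,\dots,\pi_S$ of $\mathcal S$ lie on one line through $u$, then
$$e^{-\tau(\mathcal S)}=\prod_{g=1}^S\frac{\sqrt{\kappa_g}-1}{\sqrt{\kappa_g}+1}.$$
In particular, for $m=2$ and every set of groups,
$$e^{-\tau(\mathcal S)}=\prod_{g=1}^S\frac{\sqrt2\,c_g}{1+\sqrt{1-2c_g^2}} .\tag{7}$$

*Proof:* If some $\pi_g=u$, both sides vanish. Otherwise, write $\pi_g=u+z_gv$ with distinct $z_g\ne0$. Normalize a response so that $A(u)=I$ and $\|b\|=1$. The spectrum of $A(v)$ then lies in $\mathcal I=[m\min_jv_j,\ m\max_jv_j]$, and scalar families $A_j\ge0$ realize every point of $\mathcal I$. Diagonalizing $A(v)$ gives
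$$\theta=\min_w\max_{\lambda\in\mathcal I}\Big|1-\sum_g\frac{w_g}{1+z_g\lambda}\Big| .$$
Map $\mathcal I$ affinely onto $s\in[-1,1]$. Then $1+z_g\lambda$ is a positive multiple of $1+a_g^2+2a_gs$. Here the $a_g$ are real and distinct, and $|a_g|=(\sqrt{\kappa_g}-1)/(\sqrt{\kappa_g}+1)$.

The extremal function is the classical Chebyshev–Markov rational function [14]. Put
$$s=\frac{\zeta+\zeta^{-1}}2,\qquad B(\zeta)=\prod_g\frac{\zeta+a_g}{1+a_g\zeta},\qquad \Psi=\frac{B+B^{-1}}2 .$$
As a function of $s$, $\Psi$ is a polynomial of degree $S$ divided by $\prod_g(1+a_g^2+2a_gs)$. Its value at infinity is $(a+a^{-1})/2$, where $a=\prod_ga_g$. By partial fractions, $\Psi/\Psi(\infty)$ has the required form.

Along the upper unit semicircle, $|B|=1$ and the argument of $B$ increases from $0$ to $S\pi$. Hence $|\Psi|\le1$ on $[-1,1]$, and $\Psi$ takes the values $\pm1$ alternately at $S+1$ points. A strictly better choice of weights would give a function whose difference from $\Psi/\Psi(\infty)$ has $S$ sign changes. This is impossible, since the numerator of that difference has degree less than $S$.

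Therefore $\theta=2|a|/(1+a^2)$ and $e^{-\tau}=|a|$. For $m=2$, substituting $\kappa_g=(1+\sqrt2c_g)/(1-\sqrt2c_g)$ gives (7). □

For example, take two labels and three groups in which the first label has shares $0.45$, $0.60$ and $0.30$. The best group alone has contraction factor about $0.050$. Adding the two worse groups lowers it to about $0.0011$.

### 4.2 Compared with the CoV Criterion

By (7), the distinct groups with the smallest CoV are the best ones to sample when $m=2$. This fails for more labels. To show it, we bound $\theta$ from below using polynomials. For a homogeneous polynomial $P(p)=\langle\mathsf P,p^{\otimes r}\rangle$ with a symmetric tensor $\mathsf P$, let $\|P\|$ be the Euclidean norm of $\mathsf P$.

**Lemma 7.** If a nonzero homogeneous polynomial $P$ of degree $r\ge1$ vanishes at $\pi_1,\dots,\pi_S$, then
$$\theta(\mathcal S)\ge\frac{|P(u)|}{2\cdot4^r\,\|P\|}.$$

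*Proof:* Assume $\|P\|=1$, and work in $\bigoplus_{k=0}^r(\mathbb R^m)^{\otimes k}$. Let $\Omega$ be the unit vector of degree zero. Let $L_px=p\otimes x$ in degrees below $r$, and $L_px=0$ in degree $r$. Put
$$A(p)=\langle\mathbf 1,p\rangle I-\tfrac14(L_p+L_p^\top).$$
Since $\|L_p\|=\|p\|_2\le1$ on the simplex, $A(p)\succeq I/2$ there.

We have $L_p^\top p^{\otimes k}=\|p\|_2^2\,p^{\otimes(k-1)}$. The Neumann series therefore shows that the degree-$r$ component of $A(p)^{-1}\Omega$ is $\beta(p)p^{\otimes r}$, with $\beta(p)\ge4^{-r}$. The two responses with $b=\Omega\pm\mathsf P$ are at most $4$, and their difference is $4\beta(p)P(p)$. They agree at every $\pi_g$, so (4) gives the claim. □

**Example 8.** Let $2\le S\le m-1$ and $0<c<1/(2m)$.

Let $\mathcal S_\perp$ consist of groups $u+z_g$, where the $z_g$ are mutually orthogonal, have coordinate sum zero, and have norm $c$. The linear form
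$$P(p)=\Big\langle\mathbf 1-c^{-2}\sum_gz_g,\ p\Big\rangle$$
vanishes at these groups. It has $P(u)=1$ and $\|P\|^2=m+S/c^2\le2m/c^2$. Lemma 7 and the inequality $e^{-\tau}\ge\theta/2$ give
$$e^{-\tau(\mathcal S_\perp)}\ge\frac{c}{16\sqrt{2m}} .$$

Let $\mathcal S_\parallel$ consist of $S$ groups on one line through $u$, with distinct CoVs in $(c,2c]$. Each has $\kappa_g\le(1+2mc)/(1-2mc)$, so Theorem 6 gives
$$e^{-\tau(\mathcal S_\parallel)}\le(2mc)^S .$$

Every group of $\mathcal S_\parallel$ has a larger CoV than every group of $\mathcal S_\perp$. Nevertheless, $\liminf_{c\to0}\tau(\mathcal S_\parallel)/\tau(\mathcal S_\perp)\ge S$. Group formation can thus gain by aligning the imbalances of different groups, which no score assigned to the CoVs alone can detect.

## 5 Group Sampling

We next compare optimal aggregation with ordinary averaging, and then leave the least-squares class.

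### 5.1 Nonnegative Weights

**Lemma 9.** Run Algorithm 1 with fixed weights $w\ge0$ and any predetermined numbers $\omega_t$. If $c=\min_gc_g>0$, its worst-case relative error on least-squares instances is at least $1/\cosh^2(T\tau_+)$, where $\cosh\tau_+=1+2/c^2$.

*Proof:* Take the scalar losses $\ell_j=q_j(x-1)^2/2$, with $q\ge0$ and $q\ne0$. The relative error is $\Psi(\lambda(q))^2$, where $\Psi$ is a fixed polynomial of degree at most $T$, $\Psi(0)=1$, and
$$\lambda(q)=\sum_gw_g\frac{\langle q,u\rangle}{\langle q,\pi_g\rangle}.$$
Let $W=\sum_gw_g$. If $W=0$, the error is $1$. Otherwise $\lambda(\mathbf 1)=W$, while
$$\sum_ju_j\lambda(e_j)=\sum_gw_g\Big(1+\sum_j\frac{(\pi_{gj}-u_j)^2}{\pi_{gj}}\Big)\ge W(1+c^2).$$
By continuity, $\lambda$ takes every value in $[W,W(1+c^2)]$. Chebyshev's extremal property on this interval gives the bound. □

### 5.2 Randomly Skewed Groups

**Theorem 10.** Fix $m\ge2$, $\alpha>0$ and $\eta\in(0,1)$. Let $\pi_1,\dots,\pi_S$ be independent with law $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$. There are constants $K_1,K_2,K_3>0$ such that, for all sufficiently large $S$, with probability at least $1-\eta$,
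$$K_1S^{1/(m-1)}\le\tau(\mathcal S)\le K_2S^{1/(m-1)},\qquad \tau_+\le K_3\log S .$$

*Proof:* Put $d=m-1$. We use two known results.

- *Remez inequality* [15]. If $Z$ occupies a fraction at least $\delta$ of a convex body $Q\subset\mathbb R^n$, then $\sup_Q|P|\le(4n/\delta)^r\sup_Z|P|$ for every polynomial $P$ of degree at most $r$.
- *The $\varepsilon$-net theorem* [16]. For fixed $\varepsilon$ and failure probability, $O(D)$ independent samples meet every set of probability at least $\varepsilon$ in a family of VC dimension $D\ge1$.

*Lower bound on $\tau$.* Let $\delta=1/(16d)$, and let $Q$ be the set of probability vectors with $|mp_j-1|\le\delta$ for all $j$. The Dirichlet density is bounded below on $Q$. The sets $\{p\in Q:P(p)^2>1\}$ with $\deg P\le r$ have VC dimension $O(r^d)$, since they are positivity sets of functions from a linear space of that dimension.

Take $r=\lfloor K_0S^{1/d}\rfloor$ with a small constant $K_0$. With probability at least $1-\eta/4$, the sample meets every such set that occupies at least half of $Q$. On this event, Remez's inequality gives
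$$|P(u)|\le(8d)^r\max_{\pi_g\in Q}|P(\pi_g)|\qquad(\deg P\le r).$$
By the Hahn–Banach theorem, there are weights supported on the groups in $Q$, with $\|w\|_1\le(8d)^r$, such that $\sum_gw_gP(\pi_g)=P(u)$ for all these polynomials.

Normalize a response so that $A(u)=I$ and $\|b\|=1$. On $Q$, we have $\|A(p)-I\|\le\delta$. Truncating the Neumann series gives a polynomial $P$ of degree at most $r$ with $P(u)=1$ and $|R-P|\le\delta^r$ on $Q$. Hence $\theta\le(8d\delta)^r=2^{-r}$, and $\tau\ge r\ln2$.

*Upper bound on $\tau$.* Let $n=\lceil4\cdot2^{m\alpha}S/\eta\rceil$. Let $r$ be the least integer with $\binom{r+d}{d}>n$, so that $r=O(S^{1/d})$. Draw a set $Y$ of $n$ independent Dirichlet points. By a dimension count, some homogeneous polynomial $P_Y$ of degree $r$ and norm one vanishes on $Y$.

By polarization, each of the $m^r$ tensor entries of $P_Y$ is at most $e^r\sup_{[-1,1]^m}|P_Y|$ in absolute value. This supremum is therefore at least $(e\sqrt m)^{-r}$. Apply Remez's inequality on $[-2,2]^m$. For a constant $K=K(m,\eta)$, the set of $v\in[1,2]^m$ with $|P_Y(v)|<K^{-r}$ has volume at most $\eta/4$. By Fubini's theorem, some fixed $v\in[1,2]^m$ satisfies $|P_Y(v)|\ge K^{-r}$ with probability at least $1-\eta/4$.

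Divide each point of $Y$ coordinatewise by $v$ and renormalize, obtaining a set $Y'$. Its points are independent, and their density relative to the Dirichlet law is
$$\frac{\prod_jv_j^\alpha}{\langle v,p\rangle^{m\alpha}}\ge2^{-m\alpha}.$$
Rejection sampling from this law produces $S$ independent Dirichlet points after $2^{m\alpha}S$ trials on average. By Markov's inequality, we may couple the samples so that $\{\pi_1,\dots,\pi_S\}\subseteq Y'$ with probability at least $1-\eta/4$.

The polynomial $P(p)=P_Y(v_1p_1,\dots,v_mp_m)$ vanishes on $Y'$ and has norm at most $2^r$. On the events above, $|P(u)|\ge(mK)^{-r}$. Lemma 7 gives $\theta\ge\frac12(8mK)^{-r}$, so $\tau=O(r)$.

*Bound on $\tau_+$.* The Dirichlet density is bounded near $u$. A union bound gives $\min_gc_g\ge K'S^{-1/d}$ with probability at least $1-\eta/4$, for a constant $K'>0$. Then $\tau_+=O(\log S)$. The four failure probabilities sum to $\eta$. □

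### 5.3 General Smooth Losses

The gains above use the regular dependence of a local solution on the label distribution. Under Hessian bounds alone, they disappear in the worst case.

**Theorem 11.** Consider $C^2$ label losses with $\frac12I\preceq\nabla^2\ell_j\preceq\frac32I$, under Assumptions 1 and 2. Let $c>0$ be the smallest CoV in the pool.

(i) Sampling only a group with CoV $c$ achieves $\|x_T-x^*\|\le(\sqrt m\,c)^T\|x^*\|$.

(ii) For every $T$, there is an instance on which every admissible output, even with all groups participating in every round, satisfies
$$\|x_T-x^*\|\ge\frac12\Big(\frac{c}{160\sqrt m}\Big)^T\|x^*\| .$$

*Proof:* (i) Let $x_t$ be the point $x^g$ from Step 3 of Algorithm 1. Put
$$h=f_g-f=\sum_j(\pi_{gj}-u_j)\big(\ell_j-\tfrac12\|x\|^2\big).$$
Then $\|\nabla^2h\|\le\frac12\|\pi_g-u\|_1\le\frac12\sqrt m\,c$, and
$$\nabla f_g(x_t)-\nabla f_g(x^*)=\nabla h(x_{t-1})-\nabla h(x^*).$$
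Strong convexity of $f_g$ gives contraction by $\sqrt m\,c$ in each round.

(ii) Use coordinates $\xi_1,y_1,\dots,\xi_{T+1},y_{T+1}$, with $\xi_t\in\mathbb R$ and $y_t\in\mathbb R^m$. Set
$$\delta=\frac c{\sqrt m},\quad s_t=\Big(\frac\delta{160}\Big)^{t-1},\quad r_t=\frac{\delta s_t}4,\quad k=1-\frac1{16m},\quad\beta=\frac{k}{40\cos(1/40)} .$$
With $\chi(v)=(1-\|v\|^2)_+^3$, define
$$\ell_j=\frac12\|x\|^2-k\xi_1-\frac14\sum_{t=1}^{T+1}\xi_ty_{t,j}-\beta\sum_{t=1}^Tr_t^2\,\chi\Big(\frac{y_t-s_tu/4}{r_t}\Big)\sin\frac{\xi_{t+1}}{r_t}.$$

The terms within each sum involve disjoint variables. The first sum contributes a Hessian of norm $1/4$. Since $\|\nabla\chi\|\le2$ and $\|\nabla^2\chi\|\le6$, the second contributes at most $8\beta<1/4$. So the Hessian bounds hold. Using $s_{t+1}=r_t/40$, direct differentiation shows that $\nabla f$ vanishes at $\xi_t=s_t$, $y_t=s_tu/4$. This point is $x^*$, and $\|x^*\|\le2$.

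Since $\pi_g-u$ is orthogonal to $u$, the distance from $u$ to the line $\mathbb R\pi_g$ is $\|u\|c_g/\|\pi_g\|\ge\delta$. Hence the $t$-th term of the last sum and its gradient vanish whenever $y_t\in\mathbb R\pi_g$. It follows that $\nabla f_g$ preserves the subspace in which

- the coordinates up to $\xi_t$ are free,
- $y_t\in\mathbb R\pi_g$, and
- all later coordinates are zero.

Moreover, each $\nabla\ell_j$ maps points supported before $\xi_t$ to points supported up to $\xi_t$. Induction in (1) shows that $W_t$ is supported before $\xi_{t+1}$. Thus the output has $\xi_{T+1}=0$, and $\|x_T-x^*\|\ge s_{T+1}$. □

This instance depends on $T$. On a fixed $C^2$ instance satisfying Assumption 1, the least-squares rate is still attained locally. Suppose that $0<\tau<\infty$, and run Algorithm 1 with the optimal weights and constant $\omega_t=\omega=1+e^{-2\tau}$. The map $(x_{t-1},x_{t-2})\mapsto(x_t,x_{t-1})$ is $C^1$. At $(x^*,x^*)$, the eigenvalues of its Jacobian solve
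$$z^2-\omega\lambda z+e^{-2\tau}=0,$$
where $\lambda\in[-\theta,\theta]$ is an eigenvalue of $I-HA$ for the Hessians at $x^*$. Since $\omega\theta=2e^{-\tau}$, they all have modulus $e^{-\tau}$. By Ostrowski's theorem [17], iterates started near $x^*$ satisfy $\limsup_t\|x_t-x^*\|^{1/t}\le e^{-\tau}$.

## 6 Related Works

### 6.1 Grouping and Sampling under Label Skew

Group-FEL [1], SHARE [18] and Fed-CBS [19] form or select sets of clients whose pooled labels are nearly balanced. Kuruzov *et al.* [20] study aggregation weights that cancel client bias. We instead determine the best rate available to all admissible methods from a prescribed set of groups. Theorem 11 supports the CoV criterion for general smooth losses, while Example 8 shows its limits for least squares.

### 6.2 Communication Complexity

The closest lower bound is that of Arjevani and Shamir [6]. We borrow from it the span model and the idea of a chain that no machine can traverse alone. Their bound for similar local losses is matched in order by Kovalev *et al.* [8]. Hendrikx *et al.* [7] obtain rates in terms of the relative condition number of one local preconditioner, which corresponds to the case $S=1$ of Theorem 6. Recent works give sharp rates for SCAFFOLD under Hessian similarity [21] and lower bounds under capped participation [22].

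These results describe heterogeneity by similarity parameters. Theorem 2 is exact for each label matrix and each horizon in the label-skew model. Theorem 10 shows that the optimal exponent there can be polynomial in the number of groups, where a single preconditioner gives a logarithm.

### 6.3 Parametric Linear Systems

Zahm and Nouy [9] proposed preconditioners of the form $\sum_gw_gA(\pi_g)^{-1}$, with weights fitted to a given matrix family in the Frobenius norm. Multipreconditioned conjugate gradients [23] combine several local solves adaptively. Exponential approximation in one parameter [24] and stretched-exponential approximation in several parameters [25] are known from reduced-basis theory, and they underlie the positive parts of Theorems 6 and 10. Balanced bridges and their cascades are classical in circuit theory.

To our knowledge, the exact minimax formula and the construction of twins in Lemma 3 are new. Together they show that fixed weights cannot be improved in the worst case, even by adaptive aggregation and unlimited local computation.

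## 7 Conclusion

We have determined the exact worst-case value of a set of groups for noiseless least-squares learning under label skew and a span condition. That value is a single exponent computed from the label distributions. Groups with a large CoV can increase it substantially, provided that they contain every label and negative weights are allowed. For the smooth class of Theorem 11, the best group alone is optimal up to a factor depending on $m$ in the contraction per round.

Two questions remain. The optimal weights can be large, so the corresponding limit with noisy gradients requires a separate analysis. Also, for randomized or adaptive sampling, Theorem 2 applies with $\mathcal S_t$ equal to the set of all groups that might be drawn. We have not determined the exact rate for such sampling when only a few groups may participate in each round.
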